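\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemapp}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cb}{\overline{\mathbb{C}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spec}{spec}
\newcommand{\step}[1]{\par\smallskip\noindent{\bfseries\boldmath #1}\hspace{0.2cm}}

\begin{document}

\title{A short proof of the positive-real and bounded-real lemmas without controllability or observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hughes characterised the finite-dimensional, continuous-time, linear time-invariant state-space systems that are passive or non-expansive, and determined their available storage, assuming neither controllability nor observability. We give one short proof for both classes of systems. It covers the linear matrix inequality, the spectral factor that identifies the available storage, and the criterion in terms of positive-real and bounded-real pairs. The main step is a single completion of squares, applied once to the system and once to its dual. The proof has no inductive reduction, and it does not invoke the classical lemmas, the spectral factorization theorem or the theory of Riccati equations. The Riccati characterisation for a positive definite input weight follows as a corollary. We show that its uniqueness assertion must be stated with generalised eigenvectors.
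\end{abstract}

\section{Introduction}
The positive-real and bounded-real lemmas determine when the energy that can be drawn from a linear system is bounded. They also express the bound through a linear matrix inequality (LMI), an algebraic Riccati equation (ARE) or a spectral factor \cite{Wil72,AV73}. Their classical forms concern minimal realizations, and so leave out some simple electric circuits.

Hughes removed this restriction in two papers. In \cite{Hug17}, passivity was shown to be equivalent to three conditions on the polynomial matrices that describe the external behavior. In \cite{Hug18}, the available energy of an arbitrary passive state-space system was identified as the only suitable solution of the LMI that yields a spectral factor, and the whole theory was transferred to non-expansive systems. Our purpose is to prove the theorems of \cite{Hug18}, including the part imported there from \cite{Hug17}, by a short direct argument.

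The argument has three ingredients. First, it is enough to treat observable non-expansive systems, and these are asymptotically stable. Second, a zero off the imaginary axis in a full rank factorization of the LMI allows the solution to be moved: down if the zero is in the right-half plane, and up if it is in the left-half plane. So the least solution gives a spectral factor. Third, the dual of an observable system is controllable, so the dual LMI, when feasible, has a solution of maximal trace. This solution has no left-half plane zeros, and Hughes' third condition then forces it to be invertible. Its inverse solves the original LMI.

Section \ref{sec:not} fixes notation. Section \ref{sec:res} states the results and compares our proof with earlier ones. Theorem \ref{thm:main} there comprises \cite[Theorems 10, 13, 20 and 23]{Hug18}, and is proved in Sections \ref{sec:red}--\ref{sec:pair}. Theorem \ref{thm:are} is \cite[Theorems 12 and 22]{Hug18}, with an amendment explained in Remark \ref{rem:ex}. Appendices \ref{app:poly} and \ref{app:stor} contain the standard facts on polynomial matrices and storage functions that we need.

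\section{Notation and preliminaries}
\label{sec:not}
We follow the notation of \cite{Hug18} where possible. The open right and left half planes are $\C_+$ and $\C_-$, with closures $\Cb_+$ and $\Cb_-$. The Euclidean norm is $|\cdot|$, and $\col$ and $\diag$ form block columns and block diagonal matrices. The letter $X$ always stands for a real symmetric matrix. Matrices with no rows or no columns are allowed. For a real-rational matrix $Z$, we put $Z^\star(\xi):=Z(-\xi)^T$. We call $Z$ a \emph{spectral factor} of $\Phi$ if $Z^\star Z=\Phi$, and $Z$ is analytic and of full row rank at every point of $\C_+$.

We study the system
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx+Du, \label{eq:sys}
\end{equation}
where $A,B,C,D$ are real, and $u,y,x$ are locally square integrable functions on $\R$ with values in $\R^n,\R^m,\R^d$. The state $x$ is then absolutely continuous. We let
\begin{align*}
H(\xi)&:=D+C(\xi I-A)^{-1}B,\\
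V_o&:=\col(C,CA,\ldots,CA^{d-1}).
\end{align*}
Thus $\ker V_o$ is the largest $A$-invariant subspace of $\ker C$, and the system is \emph{observable} if $\ker V_o=\{0\}$. The \emph{dual system} has the matrices $(A^T,C^T,B^T,D^T)$ in place of $(A,B,C,D)$. It is controllable exactly when (\ref{eq:sys}) is observable.

The \emph{external behavior} is the set of $(u,y)$ that satisfy (\ref{eq:sys}) for some $x$. A pair $P\in\R^{m\times n}[\xi]$, $Q\in\R^{m\times m}[\xi]$ \emph{represents} it if it equals the set of locally square integrable weak solutions of $P(\frac{d}{dt})u=Q(\frac{d}{dt})y$.

\section{Passive and non-expansive systems}
\label{sec:res}
Throughout, $\sigma$ is one of the two supply rates
\begin{equation*}
\sigma_p:=2u^Ty\quad(\text{with }m=n),\qquad \sigma_g:=|u|^2-|y|^2 .
\end{equation*}

\begin{definition}[Available storage]
For $x_0\in\R^d$, let $S_a(x_0)$ be the supremum of $-\int_0^{t_1}\sigma\,dt$ over all $t_1\ge0$ and all solutions of (\ref{eq:sys}) with $x(0)=x_0$. If $S_a$ is finite everywhere, then the system is called \emph{passive} (for $\sigma=\sigma_p$) or \emph{non-expansive} (for $\sigma=\sigma_g$).
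\end{definition}

With this scaling of $\sigma_p$, the available energy of \cite{Hug18} is $\frac12S_a$. We define the symmetric matrix $\Omega(X)$ by
\begin{equation}
\begin{bmatrix}x\\u\end{bmatrix}^T\!\Omega(X)\begin{bmatrix}x\\u\end{bmatrix}=\sigma-2x^TX(Ax+Bu), \label{eq:om}
\end{equation}
where $y=Cx+Du$. For $\sigma_p$ and $\sigma_g$, respectively, it equals
\begin{gather*}
\begin{bmatrix}-A^TX-XA&C^T-XB\\ C-B^TX&D+D^T\end{bmatrix},\\
\begin{bmatrix}-A^TX-XA-C^TC&-C^TD-XB\\ -D^TC-B^TX&I-D^TD\end{bmatrix}.
\end{gather*}
We also let $\Phi:=H+H^\star$ for $\sigma_p$, and $\Phi:=I-H^\star H$ for $\sigma_g$.

\begin{definition}[Pairs \cite{Hug17,Hug18}]
\label{def:pair}
For $P\in\R^{m\times n}[\xi]$ and $Q\in\R^{m\times m}[\xi]$, let
\begin{equation*}
\Psi(\eta,\xi):=\begin{cases}P(\eta)Q(\xi)^T+Q(\eta)P(\xi)^T&\text{for }\sigma_p,\\ Q(\eta)Q(\xi)^T-P(\eta)P(\xi)^T&\text{for }\sigma_g.\end{cases}
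\end{equation*}
Then $(P,Q)$ is a \emph{positive-real pair} (for $\sigma_p$) or a \emph{bounded-real pair} (for $\sigma_g$) if:
\begin{itemize}
\item[(a)] $\Psi(\lambda,\bar\lambda)\ge0$ for all $\lambda\in\Cb_+$;
\item[(b)] $[P\ \ {-Q}](\lambda)$ has rank $m$ for all $\lambda\in\Cb_+$; and
\item[(c)] $p(\lambda)=0$ whenever $p\in\R^m[\xi]$ and $\lambda\in\C$ satisfy $p(\xi)^T\Psi(\xi,-\xi)\equiv0$ and $p(\lambda)^T[P\ \ {-Q}](\lambda)=0$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:main}
For any system (\ref{eq:sys}), and for $\sigma=\sigma_p$ (resp., $\sigma=\sigma_g$), conditions 1--5 are equivalent.
\begin{itemize}
\item[1.] $S_a(x_0)<\infty$ for all $x_0\in\R^d$.
\item[2.] The external behavior is represented by a positive-real (resp., bounded-real) pair.
\item[3.] Some $X\ge0$ satisfies $\Omega(X)\ge0$.
\item[4.] $S_a(x_0)=x_0^TX_-x_0$, where $X_-\ge0$, $\Omega(X_-)\ge0$, $\ker X_-=\ker V_o$, and $X_-\le X$ for every $X$ as in condition 3.
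\item[5.] There are real matrices $X\ge0$, $L$ and $W$ such that $\ker V_o\subseteq\ker X$,
\begin{equation}
\Omega(X)=[L\ \ W]^T[L\ \ W], \label{eq:fac}
\end{equation}
and $Z(\xi):=W+L(\xi I-A)^{-1}B$ is a spectral factor of $\Phi$.
\end{itemize}
When they hold, every $X$ as in condition 5 equals $X_-$. If the system is also observable, then $\spec(A)\subset\Cb_-$ (resp., $\spec(A)\subset\C_-$), and $X_-\le X$ for every symmetric $X$ with $\Omega(X)\ge0$.
\end{theorem}

For the second theorem, let $\Omega_{ij}(X)$ be the blocks of $\Omega(X)$. The input weight $R:=\Omega_{22}$ does not depend on $X$. If $R>0$, we let
\begin{align*}
\Gamma(X)&:=\Omega_{11}(X)-\Omega_{12}(X)R^{-1}\Omega_{21}(X),\\
A_\Gamma(X)&:=A-BR^{-1}\Omega_{21}(X).
\end{align*}

\begin{theorem}
\label{thm:are}
Let $R>0$. Then conditions 1--5 hold if and only if there is an $X$ such that (i) $X\ge0$; (ii) $\Gamma(X)=0$; (iii) $\ker V_o\subseteq\ker X$; and (iv) $V_oz=0$ for every generalised eigenvector $z$ of $A_\Gamma(X)$ with eigenvalue in $\C_+$. Any such $X$ equals $X_-$. The equivalence remains true if (iv) is imposed only on eigenvectors.
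\end{theorem}

We now compare our proof with the existing ones. In \cite{Hug18}, the ARE is treated first, using results from linear-quadratic control. Condition 5 is reduced to that case by an induction modelled on network synthesis, in which the pair, a realization and the factorization are all tracked through three kinds of transformation. Non-expansive systems are then made square, and converted to passive ones by a suitably chosen signature matrix. The equivalence of conditions 2 and 3 is taken from \cite{Hug17}, which draws on Youla's factorization theorem \cite{You61} and on a splitting of the behavior into controllable and autonomous parts (see \cite{HB21} for a survey). None of these steps occurs below. In particular, a singular input weight, a singular $\Phi$, and poles or zeros on the imaginary axis need no separate treatment.

Several of our ingredients are known. The basic properties of $S_a$ are due to Willems \cite{Wil72}; see also \cite{Mol75} and \cite[Appendix B]{Hug18}. The link between extremal solutions of the LMI, optimal costs and the rank of the pencil (\ref{eq:Y}) below belongs to the theory of singular optimal control and Lur'e equations \cite{Sch83,CALM97,Rei11,RV19}. That theory works under hypotheses such as stabilizability, and obtains the extremal solutions from the structure theory of systems or of matrix pencils. We replace it by Lemma \ref{lem:move}, which is an LMI form of the classical device of reflecting a zero of a factor across the imaginary axis. The inputs in Section \ref{sec:sf} come from the usual proof that a stable minimum-phase rational function is outer, a fact familiar from cheap control \cite{Fra79}. The scattering transformation is classical \cite{AV73}, and is used in the opposite direction in \cite{Hug18}. A stabilizing loop transformation also precedes the recursive deflation in the recent work \cite{AR26} on stochastic systems. Inversion as a duality between LMIs is standard (see, e.g., \cite{Arl07}), and (\ref{eq:qdf}) below is a dissipation equality in the sense of \cite{WT98}. Our contribution is the way these are combined, and especially the derivation of condition 3 from condition 2 through a dual solution of maximal trace, which we have not seen elsewhere.

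\begin{remark}
\label{rem:ex}
In \cite[Theorems 12 and 22]{Hug18}, (iv) is imposed only on eigenvectors. The matrix $X_-$ satisfies that weaker condition but, contrary to the proofs given there, it need not be the only matrix that does. Take $\sigma=\sigma_p$ and
\begin{equation*}
A=\begin{bmatrix}-1&0\\1&3\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=[4\ \ 0],\quad D=\tfrac12 .
\end{equation*}
By (iii), $X=\diag(\kappa,0)$, and then
\begin{equation*}
\Gamma(X)=\diag(2\kappa-(4-\kappa)^2,0),\quad A_\Gamma(X)=\begin{bmatrix}\kappa-5&0\\1&3\end{bmatrix}.
\end{equation*}
The ARE gives $\kappa=2$ or $\kappa=8$. In both cases, the eigenvectors with eigenvalue in $\C_+$ are multiples of $\col(0,1)\in\ker V_o$. Only $\kappa=2$ gives $X_-$. For observable systems the two forms of (iv) coincide.\hfill$\triangle$
\end{remark}

\section{Reduction to observable non-expansive systems}
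\label{sec:red}
Whenever $\Omega(X)\ge0$, there is a factorization (\ref{eq:fac}), and $[L\ \ W]$ can be chosen with full row rank. We record two consequences of (\ref{eq:fac}). First, with $v:=Lx+Wu$ and $x(0)=x_0$, integration of (\ref{eq:om}) gives
\begin{equation}
-\!\int_0^{t_1}\!\!\sigma\,dt=x_0^TXx_0-x(t_1)^TXx(t_1)-\!\int_0^{t_1}\!\!|v|^2dt. \label{eq:diss}
\end{equation}
Hence
\begin{equation}
X\ge0,\ \ \Omega(X)\ge0\quad\Longrightarrow\quad S_a(x_0)\le x_0^TXx_0. \label{eq:ub}
\end{equation}

Second, $Z^\star Z=\Phi$. To see this, multiply (\ref{eq:fac}) on the right by $G:=\col((\xi I-A)^{-1}B,I)$ and on the left by $G^\star$. The terms in $X$ cancel, since $[A\ \ B]G=\xi[I\ \ 0]G$. Also, $Z$ is a Schur complement in
\begin{equation}
Y(\xi):=\begin{bmatrix}\xi I-A&-B\\L&W\end{bmatrix}. \label{eq:Y}
\end{equation}
This gives the following \emph{rank test}: if (\ref{eq:fac}) holds and $\spec(A)\subset\Cb_-$, then $Z$ is a spectral factor of $\Phi$ if and only if $Y$ has full row rank throughout $\C_+$.

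\begin{IEEEproof}[Proof of Theorem \ref{thm:main}, reduction]
For every system, 4 $\Rightarrow$ 3 and 5 $\Rightarrow$ 3 are trivial, and 3 $\Rightarrow$ 1 follows from (\ref{eq:ub}). The inequality $X_-\le X$ in condition 4 also follows from (\ref{eq:ub}). We show that the other assertions need only be proved for observable systems with $\sigma=\sigma_g$.

\step{Unobservable states.}
Choose coordinates $x=\col(x_1,x_2)$ in which $\ker V_o=\{x_1=0\}$. Then $x_2$ affects neither $\dot x_1$ nor $y$. Deleting it leaves an observable system with the same external behavior and the same $H$, and the available storage of that system at $x_1$ is $S_a(x)$. The inclusion $\ker V_o\subseteq\ker X$ means that $X=\diag(X_1,0)$. In that case, $\Omega(X)$ is the LMI matrix of the smaller system at $X_1$, with zero rows and columns inserted for $x_2$. So (\ref{eq:fac}) forces $L=[L_1\ \ 0]$, and both systems give the same $Z$. Thus each of conditions 1, 2, 4 and 5 holds for both systems or for neither, with $X$ corresponding to $X_1$. We assume observability from now on.

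\step{Passive systems.}
Let $\sigma=\sigma_p$. Each of the five conditions implies $D+D^T\ge0$. Indeed, under condition 1, scaling the input shows that $\int_0^{t_1}\sigma\,dt\ge0$ when $x(0)=0$, and we take $u$ constant, divide by $t_1$ and let $t_1\to0$. Under condition 2, $Q$ is nonsingular and $P=QH$ (notes A.2 and A.3), so (a) gives $H(\lambda)+H(\lambda)^T\ge0$ for large real $\lambda$.

We may therefore assume that $I+D$ is invertible. Let
\begin{equation*}
\tilde u:=(u+y)/\sqrt2,\qquad \tilde y:=(u-y)/\sqrt2 .
\end{equation*}
Then $\col(x,u)=E\col(x,\tilde u)$ for a constant invertible $E$. So we obtain a system of the form (\ref{eq:sys}) with input $\tilde u$, output $\tilde y$ and the same state. It is observable, since $\tilde u=0$ and $\tilde y=0$ imply $u=0$ and $y=0$. As $|\tilde u|^2-|\tilde y|^2=2u^Ty$, its available storage for $\sigma_g$ is $S_a$, and its LMI matrix is $E^T\Omega(X)E$. Hence conditions 1, 3 and 4, and the set of solutions of the LMI, are unchanged.

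The pair $(P,Q)$ becomes $(Q-P,Q+P)/\sqrt2$. This preserves $\Psi$ and the left kernel of $[P\ \ {-Q}](\lambda)$, so condition 2 is unchanged.

Finally, let $X\ge0$ and $\Omega(X)\ge0$. By Lemma \ref{lem:lyap}, the new system is asymptotically stable and $X>0$. Since $A^TX+XA\le0$, we get $\spec(A)\subset\Cb_-$, as the theorem asserts. The rank test thus applies to both systems. The factor $[L\ \ W]$ becomes $[L\ \ W]E$ and $Y$ becomes $YE$, so the same matrices $X$ satisfy condition 5 for both.
\end{IEEEproof}

\section{The available storage and its spectral factor}
\label{sec:sf}
The next lemma is used both here and in Section \ref{sec:pair}. It holds for any system (\ref{eq:sys}).

\begin{lemma}
\label{lem:move}
Let (\ref{eq:fac}) hold with $[L\ \ W]$ of full row rank. If $\lambda\in\C$ and $Y(\lambda)$ does not have full row rank, then there is a real non-zero $\Delta\ge0$ such that $\Omega(X-\Re(\lambda)\Delta)\ge0$.
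\end{lemma}

\begin{IEEEproof}
Take a non-zero complex row $[a^T\ \ b^T]$ that annihilates $Y(\lambda)$, scaled so that $|b|\le1$. Then $a\ne0$, since $[L\ \ W]$ has full row rank. Let $\Delta:=\Re(\bar aa^T)$ and $c:=\Re(\lambda)$. For real vectors $x$ and $u$, put $\zeta:=a^Tx$ and $v:=Lx+Wu$, so that
\begin{equation*}
a^T(Ax+Bu)=\lambda\zeta+b^Tv.
\end{equation*}
By (\ref{eq:om}), the quadratic form of $\Omega(X-c\Delta)$ at $\col(x,u)$ is
\begin{multline*}
|v|^2+2c\,\Re\big(\bar\zeta(\lambda\zeta+b^Tv)\big)\\
=|v+c\bar\zeta b|^2+c^2(2-|b|^2)|\zeta|^2,
\end{multline*}
which is non-negative.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}, except for condition 2]
Let the system be observable and let $\sigma=\sigma_g$.

\step{1 $\Rightarrow$ 4.}
By Lemma \ref{lem:quad}, $S_a(x_0)=x_0^TX_-x_0$ with $X_-\ge0$ and $\Omega(X_-)\ge0$. By Lemma \ref{lem:lyap}, $X_->0$, $\spec(A)\subset\C_-$, and every $X$ with $\Omega(X)\ge0$ is non-negative definite. So every such $X$ satisfies $X_-\le X$, by (\ref{eq:ub}). This proves condition 4 and the last sentence of the theorem.

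\step{4 $\Rightarrow$ 5.}
Factor $\Omega(X_-)$ with $[L\ \ W]$ of full row rank. We have just seen that $X_-$ is the least symmetric solution of the LMI. By Lemma \ref{lem:move}, $Y$ has full row rank throughout $\C_+$, and the rank test gives condition 5.

\step{Condition 5 forces $X=X_-$.}
Fix $x_0$. Since $\spec(A)\subset\C_-$, any input that is square integrable on $[0,\infty)$ gives $x(t)\to0$. So, by (\ref{eq:diss}) and (\ref{eq:ub}),
\begin{equation*}
x_0^TXx_0-\int_0^\infty|v|^2dt\ \le\ S_a(x_0)\ \le\ x_0^TXx_0,
\end{equation*}
and it suffices to make the integral arbitrarily small. The Laplace transforms of $u$ and $v$ satisfy $\hat v=f+Z\hat u$, where $f(\xi):=L(\xi I-A)^{-1}x_0$. Note A.1, applied to $\det(\xi I-A)Z(\xi)$, provides a real polynomial matrix $F$, and a real polynomial $\delta$ with no roots in $\C_+$, such that $ZF=\delta I$. Let $k\ge0$ be an integer bounding the degrees of the entries of $F$. For $\epsilon>0$, choose
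\begin{equation*}
\hat u(\xi):=-\frac{F(\xi)f(\xi)}{\delta(\xi+\epsilon)(1+\epsilon\xi)^k}.
\end{equation*}
This is real-rational and strictly proper, with all its poles in $\C_-$, so $u$ is real and square integrable. Moreover,
\begin{equation*}
\hat v=(1-\phi_\epsilon)f,\qquad \phi_\epsilon(\xi):=\frac{\delta(\xi)}{\delta(\xi+\epsilon)(1+\epsilon\xi)^k}.
\end{equation*}
Each root $\mu$ of $\delta$ satisfies $|j\omega-\mu|\le|j\omega+\epsilon-\mu|$ for real $\omega$, so $|\phi_\epsilon(j\omega)|\le1$. Also, $\phi_\epsilon(j\omega)\to1$ as $\epsilon\to0$ whenever $\delta(j\omega)\ne0$. Since $f$ is square integrable on the imaginary axis, Parseval's theorem and dominated convergence give $\int_0^\infty|v|^2dt\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:are}]
Here $\sigma$ is either supply rate. Let $X$ satisfy (i) and (iii). We show that (ii) and (iv) hold if and only if $X$ is as in condition 5. In the coordinates of Section \ref{sec:red}, $\Gamma(X)$ is the corresponding matrix for the observable part, bordered by zeros. Also, $A_\Gamma(X)$ is block lower triangular, and its leading block is the corresponding matrix for the observable part. The projection $x\mapsto x_1$ maps each generalised eigenspace of $A_\Gamma(X)$ onto that of the leading block. So (iv) says that this block has no eigenvalue in $\C_+$, and we may assume observability.

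If $\Gamma(X)=0$, then (\ref{eq:fac}) holds with $W:=R^{1/2}$ and $L:=W^{-1}\Omega_{21}(X)$. Conversely, in condition 5, $W$ has at most $n$ rows and $W^TW=R>0$, so $W$ is invertible and $\Gamma(X)=0$. In either case, $\spec(A)\subset\Cb_-$ by Theorem \ref{thm:main}, $A_\Gamma(X)=A-BW^{-1}L$, and
\begin{equation*}
\det Y(\lambda)=\det(W)\det(\lambda I-A_\Gamma(X)).
\end{equation*}
By the rank test, (iv) holds if and only if $Z$ is a spectral factor. The last sentence of the theorem holds because (i) and (ii) alone imply condition 3.
\end{IEEEproof}

\begin{remark}
As in \cite[Remark 16]{Hug18}, a finite available storage can be approached by linear state feedback. By Section \ref{sec:red}, we may take an observable system and $\sigma=\sigma_g$. For $0<\theta<1$, the system $(A,B,\theta C,\theta D)$ has supply $\sigma_\theta=\theta^2\sigma+(1-\theta^2)|u|^2$ and a positive definite input weight. The matrix $X_\theta$ of its available storage satisfies $X_\theta\le\theta^2X_-$. Since $-\sigma_\theta$ increases to $-\sigma$ as $\theta\to1$, we also have $X_\theta\to X_-$. Apply the feedback $u=-W^{-1}Lx$, with $L$ and $W$ from condition 5 for the scaled system, so that $v=0$. Comparing (\ref{eq:diss}) for $X_\theta$ and for $X_-$ gives
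\begin{equation*}
(1-\theta^2)\int_0^{t_1}|u|^2dt\le x_0^T(\theta^2X_--X_\theta)x_0
\end{equation*}
for all $t_1$. Hence $x(t)\to0$, and $-\int_0^\infty\sigma\,dt\ge-\int_0^\infty\sigma_\theta\,dt=x_0^TX_\theta x_0$.\hfill$\triangle$
\end{remark}

\section{Bounded-real pairs and the dual system}
\label{sec:pair}
It remains to treat condition 2, for an observable system and $\sigma=\sigma_g$. By note A.3, we may use the particular pair in note A.2. For that pair, there is a polynomial matrix $N$ such that $[Q\ \ N](\lambda)$ has full row rank for all $\lambda\in\C$, and
\begin{equation}
QC=N(\xi I-A),\qquad P=NB+QD. \label{eq:N}
\end{equation}

Let $\Omega_d$ be the LMI matrix of the dual system. For $X>0$,
\begin{equation}
\Omega(X)\ge0\iff\Omega_d(X^{-1})\ge0. \label{eq:dual}
\end{equation}
Indeed, in the matrix
\begin{equation*}
\begin{bmatrix}-A^TX-XA&-XB&-C^T\\-B^TX&I&-D^T\\-C&-D&I\end{bmatrix},
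\end{equation*}
the Schur complement of the last identity block is $\Omega(X)$, and that of the middle one is $\diag(X,I)\Omega_d(X^{-1})\diag(X,I)$.

The transposes of (\ref{eq:N}) are the equations of the dual system, with state $N^T$, input $Q^T$, output $P^T$, and $\xi$ in place of $\frac{d}{dt}$. Suppose that
\begin{equation}
\Omega_d(X)=[L\ \ W]^T[L\ \ W], \label{eq:dfac}
\end{equation}
and let $K:=NL^T+QW^T$. Multiplying (\ref{eq:dfac}) on the left by $[N\ \ Q](\eta)$ and on the right by $[N\ \ Q](\xi)^T$ then gives
\begin{equation}
\Psi(\eta,\xi)=(\eta+\xi)N(\eta)XN(\xi)^T+K(\eta)K(\xi)^T. \label{eq:qdf}
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}, condition 2]
\step{4 $\Rightarrow$ 2.}
We know that $X_->0$ and $\spec(A)\subset\C_-$. By (\ref{eq:dual}), we have (\ref{eq:dfac}) and (\ref{eq:qdf}) with $X:=X_-^{-1}>0$. Setting $(\eta,\xi)=(\lambda,\bar\lambda)$ gives (a).

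If $\lambda\in\Cb_+$ and $q^TQ(\lambda)=0$, then $q^TN(\lambda)=0$ by (\ref{eq:N}), so $q=0$. This gives (b).

Now let $p$ and $\lambda$ be as in (c). By (b), we may assume that $\lambda\in\C_-$. From (\ref{eq:qdf}), $p^TKK^\star=0$. So $|K(j\omega)^Tp(j\omega)|^2=0$ for all real $\omega$, and hence $p^TK\equiv0$. With $z:=N(\lambda)^Tp(\lambda)$, (\ref{eq:qdf}) now gives
\begin{equation*}
0=p(\lambda)^T\Psi(\lambda,\bar\lambda)p(\bar\lambda)=2\Re(\lambda)\,z^TX\bar z .
\end{equation*}
Thus $z=0$, so $p(\lambda)^T[Q\ \ N](\lambda)=0$, and $p(\lambda)=0$.

\step{2 $\Rightarrow$ 3.}
We proceed in three steps.

\emph{Stability.} Let $\lambda\in\Cb_+$. If $q^TQ(\lambda)=0$, then $q^TP(\lambda)=0$ by (a), and $q=0$ by (b). So $Q(\lambda)$ is invertible. If $Az=\lambda z$, then (\ref{eq:N}) gives $Cz=0$, and $z=0$ by observability. Hence $\spec(A)\subset\C_-$. Also, by (a), $H=Q^{-1}P$ is a contraction on the imaginary axis, and so is the transfer function $H^T$ of the dual system. Setting the input to zero after $t_1$ and using Parseval's theorem, we find that $\int_0^{t_1}\sigma\,dt\ge0$ on every dual trajectory with $x(0)=0$.

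\emph{A dual solution of maximal trace.} The dual system is controllable. For each $z\in\R^d$, fix a dual trajectory from $0$ to $z$, and let $s(z)$ be the integral of $\sigma$ along it. Every continuation of this trajectory has non-negative total supply, so the available storage of the dual system at $z$ is at most $s(z)$. By Lemma \ref{lem:quad}, the closed set
\begin{equation*}
\{X\ge0\mid\Omega_d(X)\ge0\}
\end{equation*}
is non-empty. It is bounded, since its members satisfy $z^TXz\le s(z)$ by (\ref{eq:diss}). Let $X$ be a member of maximal trace, and let (\ref{eq:dfac}) hold with $[L\ \ W]$ of full row rank. By Lemma \ref{lem:move}, applied to the dual system,
\begin{equation*}
Y_d(\xi):=\begin{bmatrix}\xi I-A^T&-C^T\\L&W\end{bmatrix}
\end{equation*}
has full row rank throughout $\C_-$. By note A.1, $Y_dF=\delta I$ for a real polynomial matrix $F$ and a real polynomial $\delta$ with no roots in $\C_-$.

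\emph{Invertibility.} Suppose that $X$ is singular. By part 1 of Lemma \ref{lem:lyap}, applied to the dual system, there are $\lambda\in\C$ and $0\ne z\in\C^d$ with
\begin{equation*}
A^Tz=\lambda z,\qquad B^Tz=0,\qquad Lz=0 .
\end{equation*}
Here $\lambda\in\C_-$, and $Y_d(\lambda)\col(z,0)=0$. We take $z$ real if $\lambda$ is real. Then there is a real polynomial vector $w_0$, of degree at most one, with $w_0(\lambda)=\col(z,0)$. The real polynomial vector $w:=(\delta I-FY_d)w_0$ satisfies
\begin{equation*}
Y_dw\equiv0,\qquad w(\lambda)=\delta(\lambda)\col(z,0)\ne0 .
\end{equation*}
By note A.2, the first block row of $Y_dw\equiv0$ implies that $w=\col(N^Tp,Q^Tp)$ for some $p\in\R^m[\xi]$. The second block row then reads $K^Tp\equiv0$, so $p(\xi)^T\Psi(\xi,-\xi)\equiv0$ by (\ref{eq:qdf}). The value of $w(\lambda)$ shows that $p(\lambda)\ne0$, that $Q(\lambda)^Tp(\lambda)=0$ and, with (\ref{eq:N}), that $P(\lambda)^Tp(\lambda)=\delta(\lambda)B^Tz=0$. This contradicts (c).

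Hence $X>0$, and $\Omega(X^{-1})\ge0$ by (\ref{eq:dual}). This completes the proof of Theorem \ref{thm:main}.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{Wil72} J. C. Willems, ``Dissipative dynamical systems, Parts I and II,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, pp. 321--393, 1972.
\bibitem{AV73} B. D. O. Anderson and S. Vongpanitlerd, \emph{Network Analysis and Synthesis}. Prentice-Hall, 1973.
\bibitem{Hug17} T. H. Hughes, ``A theory of passive linear systems with no assumptions,'' \emph{Automatica}, vol. 86, pp. 87--97, 2017.
\bibitem{Hug18} T. H. Hughes, ``On the optimal control of passive or non-expansive systems,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018. Our references are to the version arXiv:1703.08153.
\bibitem{You61} D. C. Youla, ``On the factorization of rational matrices,'' \emph{IRE Trans. Inform. Theory}, vol. 7, pp. 172--189, 1961.
\bibitem{HB21} T. H. Hughes and E. H. Branford, ``Dissipativity, reciprocity and passive network synthesis: from Jan Willems' seminal Dissipative Dynamical Systems papers to the present day,'' arXiv:2102.08855, 2021.
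\bibitem{Mol75} B. P. Molinari, ``Nonnegativity of a quadratic functional,'' \emph{SIAM J. Control}, vol. 13, pp. 792--806, 1975.
\bibitem{Sch83} J. M. Schumacher, ``The role of the dissipation matrix in singular optimal control,'' \emph{Systems Control Lett.}, vol. 2, pp. 262--266, 1983.
\bibitem{CALM97} D. J. Clements, B. D. O. Anderson, A. J. Laub and J. B. Matson, ``Spectral factorization with imaginary-axis zeros,'' \emph{Linear Algebra Appl.}, vol. 250, pp. 225--252, 1997.
\bibitem{Rei11} T. Reis, ``Lur'e equations and even matrix pencils,'' \emph{Linear Algebra Appl.}, vol. 434, pp. 152--173, 2011.
\bibitem{RV19} T. Reis and M. Voigt, ``Linear-quadratic optimal control of differential-algebraic systems: the infinite time horizon problem with zero terminal state,'' \emph{SIAM J. Control Optim.}, vol. 57, pp. 1567--1596, 2019.
\bibitem{Fra79} B. A. Francis, ``The optimal linear-quadratic time-invariant regulator with cheap control,'' \emph{IEEE Trans. Autom. Control}, vol. 24, pp. 616--621, 1979.
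\bibitem{AR26} J. Ackermann and T. Reis, ``Low-rank iterative computation of available storage for stochastic passive systems,'' arXiv:2611.41276, 2026.
\bibitem{Arl07} Yu. Arlinskii, ``The Kalman--Yakubovich--Popov inequality for passive discrete time-invariant systems,'' arXiv:0705.0653, 2007.
\bibitem{WT98} J. C. Willems and H. L. Trentelman, ``On quadratic differential forms,'' \emph{SIAM J. Control Optim.}, vol. 36, pp. 1703--1749, 1998.
\bibitem{PW98} J. W. Polderman and J. C. Willems, \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.
\end{thebibliography}

\appendices
\section{Polynomial matrices and elimination of the state}
\label{app:poly}
The following three notes are textbook material \cite{PW98}.

\step{A.1}
Let the real polynomial matrix $M$ have full row rank at every point of a non-empty set $\mathcal S\subseteq\C$. Then $MF=\delta I$ for some real polynomial matrix $F$ and some real polynomial $\delta$ with no roots in $\mathcal S$. Indeed, each maximal minor $\delta_i$ of $M$ satisfies $MF_i=\delta_iI$, where $F_i$ is an adjugate padded with zero rows. We take for $\delta$ the greatest common divisor of the $\delta_i$, which is a polynomial combination of them.

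\step{A.2}
Let (\ref{eq:sys}) be observable. Then $\col(-C,\lambda I-A)$ has full column rank for all $\lambda\in\C$. By the Smith form, there is a unimodular $U$ (a real polynomial matrix with a polynomial inverse) such that
\begin{equation*}
U\begin{bmatrix}-C\\ \xi I-A\end{bmatrix}=\begin{bmatrix}0\\I\end{bmatrix},\qquad U=:\begin{bmatrix}Q&N\\U_1&U_2\end{bmatrix}.
\end{equation*}
With $P:=NB+QD$, we have (\ref{eq:N}), and $[Q\ \ N](\lambda)$ has full row rank for all $\lambda$. Since $N=QC(\xi I-A)^{-1}$, it follows that $Q$ is nonsingular and $P=QH$.

If real polynomial vectors satisfy $(\xi I-A^T)w_1=C^Tw_2$, then the last $d$ entries of $[w_2^T\ \ w_1^T]U^{-1}$ vanish. Hence $w_1=N^Tp$ and $w_2=Q^Tp$ for some $p\in\R^m[\xi]$.

Finally, $(P,Q)$ represents the external behavior. To see this, apply $U(\frac{d}{dt})$ to $\col(y-Cx-Du,\ \dot x-Ax-Bu)$. This shows that, for distributions, (\ref{eq:sys}) is equivalent to
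\begin{gather*}
P(\tfrac{d}{dt})u=Q(\tfrac{d}{dt})y,\\
x=U_1(\tfrac{d}{dt})(Du-y)+U_2(\tfrac{d}{dt})Bu .
\end{gather*}
If $u$ and $y$ are locally square integrable and satisfy the first equation, then the second defines a distribution $x$ that satisfies (\ref{eq:sys}). By variation of constants, $x$ is an absolutely continuous function.

\step{A.3}
Suppose that polynomial matrices $M_1$ and $M_2$ have the same size, and that $M_1(\frac{d}{dt})w=0$ and $M_2(\frac{d}{dt})w=0$ have the same smooth solutions. Then $M_2=VM_1$ for a unimodular $V$ \cite[Section 3.6]{PW98}. So every pair that represents the external behavior has the form $(VP,VQ)$, with $(P,Q)$ as in note A.2. This change replaces $\Psi(\eta,\xi)$ by $V(\eta)\Psi(\eta,\xi)V(\xi)^T$. It preserves (a) and (b) in Definition \ref{def:pair}, and the substitution $p\mapsto V^Tp$ shows that it preserves (c).

\section{Quadratic storage functions}
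\label{app:stor}
In this appendix, $\sigma=\sigma_g$ and (\ref{eq:sys}) is arbitrary. In particular, both lemmas apply to the dual system.

\begin{lemapp}
\label{lem:quad}
If $S_a$ is finite everywhere, then $S_a(x_0)=x_0^TX_-x_0$, where $X_-\ge0$ and $\Omega(X_-)\ge0$.
\end{lemapp}

\begin{IEEEproof}
For $k=1,2,\ldots$, let $S_k(x_0)$ be the supremum of $-\int_0^k\sigma\,dt$ over the inputs that are constant between consecutive multiples of $2^{-k}$. The integral is a quadratic form in $x_0$ and finitely many input values, and it is bounded above for each $x_0$. Completing the square shows that $S_k$ is a quadratic form.

Since $-\sigma\ge0$ wherever $u=0$, extending an input by zero cannot decrease the integral. So $S_k$ increases with $k$. Its limit is $S_a$, because dyadic step functions are dense in $\mathcal L_2[0,k]$ and the integral is continuous on that space. A pointwise limit of quadratic forms is a quadratic form, by polarisation. Thus $S_a(x_0)=x_0^TX_-x_0$, and the choice $t_1=0$ shows that $X_-\ge0$.

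Now apply a constant input $u_0$ on $[0,t]$, followed by an arbitrary input. This gives $S_a(x_0)\ge-\int_0^t\sigma\,d\tau+S_a(x(t))$. Dividing the difference of the two sides by $t$ and letting $t\to0$, we find that (\ref{eq:om}) is non-negative at $\col(x_0,u_0)$ for $X=X_-$.
\end{IEEEproof}

\begin{lemapp}
\label{lem:lyap}
Let (\ref{eq:fac}) hold.
\begin{itemize}
\item[1.] $\ker X$ is $A$-invariant, and $C$ and $L$ vanish on it.
\item[2.] If $X\ge0$ and the system is observable, then $X>0$ and $\spec(A)\subset\C_-$.
\item[3.] If $\spec(A)\subset\C_-$, then $X\ge0$.
\end{itemize}
\end{lemapp}

\begin{IEEEproof}
The leading block of (\ref{eq:fac}) is
\begin{equation*}
-A^TX-XA=C^TC+L^TL .
\end{equation*}
If $Xz=0$, this gives $|Cz|^2+|Lz|^2=0$, and then $XAz=0$. This proves part 1. In part 2, it follows that $\ker X\subseteq\ker V_o=\{0\}$, so $X>0$. If $Az=\lambda z$ with $z\ne0$, then $-2\Re(\lambda)\bar z^TXz\ge|Cz|^2>0$, so $\lambda\in\C_-$. In part 3, $X=\int_0^\infty e^{A^Tt}(C^TC+L^TL)e^{At}dt\ge0$.
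\end{IEEEproof}

\end{document}
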